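\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\J}{\mathcal J}
\newcommand{\Q}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{\bf Sharp Bounds on Extrapolated Treatment Effects in Regression Discontinuity Designs with Many Cutoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotonicity and smoothness restrictions bound treatment effects away from the cutoff in regression discontinuity (RD) designs. Okamoto and Ozaki obtain the sharp bounds under their joint restrictions for two cutoffs and perfect compliance. This paper obtains them for any finite number of cutoffs. When the monotonicity restrictions are aligned, the width of the identified set in their model is an explicit infimum over one scalar per group. Groups that are already treated at the evaluation point carry information, and can deliver point identification when the intersection of the two-cutoff bounds is wide. A weighted formula is sharp under arbitrary pairwise smoothness restrictions, and the weights cannot be dropped. For bounded outcomes, we also characterize the identified set in fuzzy designs with one- or two-sided noncompliance. The results do not require differentiability of the regression functions.
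\end{abstract}

\noindent\textbf{Keywords:} Extrapolation, multiple cutoffs, noncompliance, partial identification

\section{Introduction}

A regression discontinuity (RD) design identifies the treatment effect at the cutoff under a continuity condition \citep{HTV}. Policy questions often concern individuals far from the cutoff, about whom continuity says nothing. When different groups face different cutoffs, the groups that are still untreated can serve as comparisons, provided that their untreated outcomes are related to those of the target group.

\citet{OO}, henceforth OO, study three restrictions of this kind. The untreated conditional means are monotone in the running variable (RV monotonicity), are ordered across groups (group monotonicity), and differ from the target group's mean by Lipschitz functions (smooth bias). Their main results, Theorems 2.1 and 3.1, give the sharp identified set for two cutoffs and perfect compliance. With more cutoffs, OO obtain sharp bounds under monotonicity alone, but only outer bounds once smoothness is added (their Appendix B). They also leave open the sharp combination of several smoothness restrictions (their Section 3.3), and both general sharpness and two-sided noncompliance in fuzzy designs (their Appendix C).

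A third cutoff changes the problem. Between the second and third cutoffs, the smooth-bias restriction links two functions that are both unobserved. If the target group's mean rises quickly, it pulls up the mean of the middle group, which in turn must stay below the observed mean of the top group. The counterfactual means must therefore be determined together.

We make three contributions. First, we extend the main theorems of OO to any number of cutoffs, any evaluation point above the target cutoff, and all directions of monotonicity. Slope and support bounds can be imposed at the same time. In the leading case of aligned monotonicity, the width of the identified set is an infimum over one scalar per group (Theorem \ref{thm:aligned}). Opposite directions are treated in Theorem \ref{thm:opposite}. The gain can be large: in a three-cutoff example, the multi-cutoff bounds of OO have width 5, whereas the identified set is a point.

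Second, under aligned monotonicity we allow a smoothness restriction between every pair of groups. The sharp width is then given by a weighted version of the same formula. We give a condition on the smoothness constants, always satisfied in the model of OO, under which the weights are unnecessary. Without it, the unweighted formula can overstate the width by an arbitrary factor (Proposition \ref{prop:weights}).

Third, for bounded outcomes we obtain the sharp set under arbitrary noncompliance and arbitrary combinations of the restrictions (Theorem \ref{thm:fuzzy}). This characterization yields confidence intervals, computed by linear programming, that converge to the sharp set.

After a discussion of related work, Section \ref{sec:ident} treats designs with perfect compliance and Section \ref{sec:fuzzy} treats fuzzy designs. Section \ref{sec:impl} turns to computation and inference, and Section \ref{sec:concl} closes the paper. All proofs are in Appendix \ref{sec:proofs}.

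\subsection*{Related Literature}

The closest work is OO. The model is theirs, and so is the idea of accumulating forced increases of the counterfactual mean over partitions, which \eqref{eq:phi} extends to many groups. They build on \citet{CKTV}, who obtain point identification under constant bias. \citet{Sun} relaxes constant bias in several ways, working with two cutoffs and perfect compliance.

\citet{ZBI} introduce pairwise Lipschitz restrictions with many cutoffs, and their Remark 2 shows that intersecting over reference groups is sharp in their model. That model has no monotonicity restrictions, and it constrains each pair of groups only between their two cutoffs, where one mean is observed. The interaction studied here therefore does not arise. Their main subject, the choice of cutoffs, is one we do not address.

More generally, our analysis belongs to the literature on bounds under support, monotonicity, and smoothness restrictions \citep{Manski,MP00,MP18,KKKL,RR}. Several of our tools have well-known antecedents. The proof of Theorem \ref{thm:opposite} adapts the extension argument of \citet{McShane}, recently used for continuous treatments by \citet{JZ}. Theorem \ref{thm:aligned}(ii) is an integrality statement for a covering problem, in the spirit of \citet{HKS}; the covering problem resembles the priority line cover of \citet{CGK}. Linear programming is a standard way to compute bounds and confidence sets under shape restrictions \citep{FH,MST}.

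\section{Identification Analysis with Many Cutoffs}\label{sec:ident}

Let $Y$ be the outcome, $X$ the running variable, and $C\in\{c_0,\dots,c_K\}$ the cutoff, where $c_0<\dots<c_K$. In each group, $X$ has a positive density on an interval $\X$ whose interior contains the cutoffs. In this section, treatment is $D=\mathbf 1\{X\ge C\}$. With potential outcomes $Y(0)$ and $Y(1)$, write
\[
\mu_{d,c}(x):=\E[Y(d)\mid X=x,C=c],\qquad \mu_c(x):=\E[Y\mid X=x,C=c].
\]
The target is $\tau_{c_0}(\bar x):=\mu_{1,c_0}(\bar x)-\mu_{0,c_0}(\bar x)$, where $\bar x>c_0$ is any point of $\X$. Put $\X_j:=\X\cap[c_j,\infty)$.

\begin{assumption}[Continuity and Support]\label{a:cont}
Each $\mu_{d,c}$ is continuous, and $Y(0)\in[M_1,M_2]$ for known, possibly infinite, $M_1$ and $M_2$.
\end{assumption}

\begin{assumption}[RV Monotonicity]\label{a:rv}
Each $\mu_{0,c_j}$ is nondecreasing on $\X_j$.
\end{assumption}

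\begin{assumption}[Group Monotonicity]\label{a:group}
Either \textbf{(i)} $\mu_{0,c_j}\le\mu_{0,c_k}$ on $[c_j,c_k]$ for all $j<k$, or \textbf{(ii)} $\mu_{0,c_j}\ge\mu_{0,c_k}$ on $[c_j,c_k]$ for all $j<k$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
On $\X_0$, the function $\mu_{0,c_0}$ is $\kappa$-Lipschitz, and $\mu_{0,c_j}-\mu_{0,c_k}$ is $B_{jk}$-Lipschitz for $j\ne k$. The constants $\kappa$ and $B_{jk}=B_{kj}$ are known and lie in $[0,\infty]$.
\end{assumption}

An infinite constant imposes no restriction. Decreasing means are handled by replacing $Y$ with $-Y$. We call the case in which $B_{jk}=\infty$ for all $j,k\ge1$ the \emph{baseline specification}. With $\kappa=\infty$, it is the multi-cutoff model of OO, and a finite $\kappa$ adds their bounded-slope assumption. In their model, groups with cutoffs below the target's place no restriction on the other counterfactual means, so taking the target to be $c_0$ loses nothing.

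Let $m_j$ denote $\mu_{0,c_j}$ on $[c_0,c_j]$. It is identified, at $c_j$ as a left limit. Call $f=(f_0,\dots,f_K):\X_0\to\R^{K+1}$ \emph{admissible} if it is continuous, has entries in $[M_1,M_2]$, satisfies $f_j=m_j$ on $[c_0,c_j]$, and obeys the maintained restrictions with $f_j$ in place of $\mu_{0,c_j}$. Any admissible $f$ is generated, without changing the observables, by setting $Y(0)=f_j(X)$ for the treated units of group $j$. The sharp identified set is thus $\{\mu_{c_0}(\bar x)-f_0(\bar x): f\text{ admissible}\}$.

We use the conventions $\min\emptyset=\infty$, $\max\emptyset=-\infty$, and $0\cdot\infty=0$. Infinite endpoints are excluded from identified sets.

\subsection{Aligned Monotonicity Restrictions}

Suppose that Assumption \ref{a:group}(i) holds. Let $d_{jk}$ be the length of a shortest path from $j$ to $k$ when the edges have lengths $B_{jk}$, with $d_{jj}=0$. Then $\mu_{0,c_j}-\mu_{0,c_k}$ is $d_{jk}$-Lipschitz. Write $b_j:=d_{0j}$, and let $\J:=\{j:b_j<\infty\}$ collect the groups linked to the target.

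The bounds are built from three identified objects. The first is the \emph{lowest path} of each group. For $c_j\le s<t$, the mean of group $j$ must rise between $s$ and $t$ by at least
\[
g_j(s,t):=\Big[\max_{i:\,c_i\ge t}\{m_i(t)-m_i(s)-d_{ij}(t-s)\}\Big]_+ .
\]
Let $V_j(s,t)$ be the supremum of $\sum_l g_j(x_{l-1},x_l)$ over partitions $s=x_0<\dots<x_N=t$, and define
\begin{equation}\label{eq:phi}
\phi_j(x):=\begin{cases} m_j(x), & c_0\le x\le c_j,\\ m_j(c_j)+V_j(c_j,x), & x>c_j.\end{cases}
\end{equation}
Lemma \ref{lem:lowest} shows that $\phi=(\phi_0,\dots,\phi_K)$ is the smallest admissible function.

The second is the \emph{room} above the lowest path. All treated groups share the ceiling $U(x):=M_2\wedge\min_{i:\,c_i\ge x}m_i(x)$. Set
\[
r_j(c_j):=0,\qquad r_j(t):=U(t)-\phi_j(t)\quad\text{for }t>c_j .
\]

The third is the \emph{slack} in each smoothness restriction:
\[
\sigma_j(x):=b_j+(\phi_j-\phi_0)'(x)\quad(j\in\J),\qquad \sigma_*(x):=\kappa-\phi_0'(x),
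\]
with $\sigma_*\equiv\infty$ if $\kappa=\infty$. Only Lipschitz functions are differentiated here, so the slacks exist almost everywhere. We fix nonnegative Borel versions, with $\sigma_0\equiv0$. The slope of the target's mean can exceed that of $\phi_0$ by $\sigma_j$ before it starts to pull group $j$ upward.

For a vector $\mathbf t=(t_j)_{j\in\J}$ with $t_j\in\X_j$, define
\begin{equation}\label{eq:Psi}
\Psi(\mathbf t):=\sum_{j\in\J}r_j(t_j)+\int_{c_0}^{\bar x}\Big\{\sigma_*(x)\wedge\min_{j\in\J:\,t_j>x}\sigma_j(x)\Big\}\,dx,
\qquad W^\circ(\bar x):=\inf_{\mathbf t}\Psi(\mathbf t).
\end{equation}
One can read $t_j$ as a fictitious cutoff. We proceed as if group $j$ were observed to follow $\phi_j$ up to $t_j$, and we pay the largest possible error, $r_j(t_j)$.

The weighted version replaces $t_j$ with a finitely supported nonnegative measure $\lambda_j$ on $\X_j$. With $\Lambda_j(x):=\lambda_j((x,\infty))$, define
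\begin{equation}\label{eq:Phi}
\Phi(\lambda):=\sum_{j\in\J}\int r_j\,d\lambda_j+\int_{c_0}^{\bar x}\int_0^{\sigma_*(x)}\Big[1-\sum_{j\in\J:\,\sigma_j(x)<y}\Lambda_j(x)\Big]_+dy\,dx,
\end{equation}
and $W(\bar x):=\inf_\lambda\Phi(\lambda)$. Unit point masses turn \eqref{eq:Phi} into \eqref{eq:Psi}, so $W\le W^\circ$. We can now state the main result.

\begin{theorem}\label{thm:aligned}
Let Assumptions \ref{a:cont}, \ref{a:rv}, \ref{a:group}(i), and \ref{a:smooth} hold.
\begin{description}
\item[(i)] The sharp identified set of $\tau_{c_0}(\bar x)$ is
\[
\big[\mu_{c_0}(\bar x)-\phi_0(\bar x)-W(\bar x),\quad \mu_{c_0}(\bar x)-\phi_0(\bar x)\big].
\]
\item[(ii)] In the baseline specification, $W(\bar x)=W^\circ(\bar x)$. More generally, this equality holds whenever, for all $j<k<i$ in $\J$,
\begin{equation}\label{eq:cond}
\begin{cases}
d_{ik}-d_{ij}\le b_k-b_j & \text{if } b_j\le b_k,\\
b_k-b_j\le d_{ik}-d_{ij}\le 0 & \text{if } b_j>b_k .
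\end{cases}
\end{equation}
\end{description}
\end{theorem}

Condition \eqref{eq:cond} involves only the constants chosen by the researcher. It holds in the baseline specification because $d_{ik}-d_{ij}=b_k-b_j$ there. It holds when all pairs share one constant, or when only adjacent groups are linked, because then $b_j\le b_k$ and $d_{ik}\le d_{ij}$. By the triangle inequality, it also holds in every design with at most three cutoffs.

\begin{remark}[Two Cutoffs]
Let $K=1$, $\bar x<c_1$, and $\kappa=\infty$. In \eqref{eq:Psi} it suffices to take $t_1=c_1$ and either $t_0=c_0$ or $t_0\in[\bar x,c_1]$. The upper bound on $\mu_{0,c_0}(\bar x)$ becomes
\[
\{m_0(c_0)+m_1(\bar x)-m_1(c_0)+b_1(\bar x-c_0)\}\wedge\min_{t\in[\bar x,c_1]}\{m_1(t)-V_0(\bar x,t)\},
\]
where $V_0(\bar x,\bar x)=0$. This is Theorem 3.1(ii) of OO, and $b_1=\infty$ gives their Theorem 2.1(i). For any $K$, the bounds are finite without support restrictions when $\bar x\le c_K$, since $W^\circ(\bar x)\le r_0(\bar x)$.
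\end{remark}

\begin{remark}[Testable Implications]
By Lemma \ref{lem:lowest}, an admissible function exists if and only if the identified function $\phi$ is admissible. This single check exhausts the testable content of the restrictions on the untreated means.
\end{remark}

Part (ii) cannot hold for all constants, because every fractional covering problem arises as the width of an identified set.

\begin{prop}\label{prop:weights}
Let $S_1,\dots,S_N$, $N\ge2$, be nonempty subsets of $\{1,\dots,n\}$. There is a design with $n+N+1$ cutoffs, satisfying the assumptions of Theorem \ref{thm:aligned}, in which
\[
W(\bar x)=\min\Big\{\sum_{j=1}^n w_j:\ w\in[0,\infty)^n,\ \sum_{j\in S_e}w_j\ge1\text{ for all }e\Big\},
\]
while $W^\circ(\bar x)$ is the same minimum over $w\in\{0,1\}^n$. In particular, $W^\circ/W$ is unbounded across designs.
\end{prop}

\subsubsection{Numerical Illustration}

Consider the baseline specification with cutoffs $(0,1,3)$, $\bar x=2$, and no slope or support bounds. Let
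\[
m_0(0)=0,\qquad m_1(x)=4+x,\qquad m_2(x)=5,\qquad b_1=\beta\in[0,1],\qquad b_2=3.
\]
Then $\phi_0(2)=1-\beta$ and $\phi_1=5$ on $[1,3]$, so $r_1=0$ there. The slack $\sigma_1$ equals $2\beta$ on $(0,1)$ and $\beta$ on $(1,2)$, and it never exceeds $\sigma_2$ on these intervals. Since $r_0(t)\ge4$ for $t>0$, the choice $\mathbf t=(0,2,3)$ is optimal and $W^\circ(2)=3\beta$. The resulting bounds compare as follows.
\begin{center}
\begin{tabular}{lc}
\hline
Method & Bounds on $\mu_{0,c_0}(2)$\\
\hline
Multi-cutoff bounds of OO (their Appendix B) & $[0,\ 5]$\\
Intersection of the sharp sets from each comparison group & $[1-\beta,\ 5]$\\
Theorem \ref{thm:aligned} & $[1-\beta,\ 1+2\beta]$\\
\hline
\end{tabular}
\end{center}
Group 1 is treated on $(1,2]$, but RV monotonicity and the ceiling $m_2$ force its untreated mean to stay flat. The target's mean can therefore rise by at most $\beta$ on that interval. At $\beta=0$ the effect is point identified, although neither comparison group alone comes close to showing this.

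\subsection{Opposite Monotonicity Restrictions}

Now suppose that Assumption \ref{a:group}(ii) holds in the baseline specification. The mean of group $j$ lies between $L_j$ and $U_j$, where $L_j=U_j:=m_j$ on $[c_0,c_j]$ and
\[
L_j(x):=M_1\vee\max_{i:\,c_i\ge x}m_i(x),\qquad U_j(x):=M_2\qquad\text{for }x>c_j .
\]
For $s,t\in\X_0$ in either order, the difference $\mu_{0,c_0}(t)-\mu_{0,c_0}(s)$ is therefore at least
\[
G(s,t):=\big(-\kappa[s-t]_+\big)\vee\max_{j\in\J}\{L_j(t)-U_j(s)-b_j|t-s|\}.
\]
Let $\Gamma(s,t)$ be the supremum of $\sum_l G(x_{l-1},x_l)$ over finite sequences $s=x_0,x_1,\dots,x_N=t$ in $\X_0$. These sequences need not be monotone.

\begin{theorem}\label{thm:opposite}
Let Assumptions \ref{a:cont}, \ref{a:rv}, \ref{a:group}(ii), and \ref{a:smooth} hold in the baseline specification. The sharp identified set of $\tau_{c_0}(\bar x)$ is
\[
\big[\mu_{c_0}(\bar x)-m_0(c_0)+\Gamma(\bar x,c_0),\quad \mu_{c_0}(\bar x)-m_0(c_0)-\Gamma(c_0,\bar x)\big].
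\]
\end{theorem}

Theorems 2.1(ii) and 3.1(iii) of OO describe this set when $K=1$, $\bar x<c_1$, and $\kappa=\infty$.

\section{Fuzzy Designs and General Restrictions}\label{sec:fuzzy}

We now leave the treatment indicator $D\in\{0,1\}$ unrestricted, with $Y=DY(1)+(1-D)Y(0)$. Define
\[
p_j(x):=\E[D\mid X=x,C=c_j],\qquad \nu_j(x):=\E[(1-D)Y\mid X=x,C=c_j].
\]

\begin{assumption}[Fuzzy RD]\label{a:fuzzy}
Each $\mu_{0,c_j}$ is continuous, and $Y(0)\in[M_1,M_2]$ for known finite $M_1$ and $M_2$. The functions $p_j$, $\nu_j$, and $\mu_{c_j}$ are continuous except at $c_j$, where they are right-continuous and have left limits.
\end{assumption}

If $p_j(\bar x)>0$, the effect on the treated in group $j$ is
\[
\tau^{\mathtt{fzy}}_{c_j}(\bar x):=\E[Y(1)-Y(0)\mid D=1,X=\bar x,C=c_j]=\frac{\mu_{c_j}(\bar x)-\mu_{0,c_j}(\bar x)}{p_j(\bar x)}.
\]
Under one-sided noncompliance, this is the parameter in Appendix C of OO. A candidate $f:\X\to\R^{K+1}$ for the untreated means must satisfy the bounds of \citet{Manski},
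\begin{equation}\label{eq:manski}
\nu_j(x)+p_j(x)M_1\le f_j(x)\le\nu_j(x)+p_j(x)M_2 .
\end{equation}
At $x=c_j$, we understand \eqref{eq:manski} to include the same bounds computed from the left limits.

Let $\Q\subset\R^{K+1}$ consist of zero and the coefficient vectors of the contrasts $\pm f_j$ and $f_j-f_k$. The researcher may impose any finite list of restrictions of the forms
\begin{align}
a^\top f(x)&\le\beta &&\text{for all }x\in I,\label{eq:level}\\
a^\top\{f(t)-f(s)\}&\le\beta(t-s) &&\text{for all }s<t\text{ in }I,\label{eq:incr}
\end{align}
each with its own $a\in\Q$, $\beta\in\R$, and interval $I$ closed in $\X$. This covers Assumptions \ref{a:rv}--\ref{a:smooth} in any direction, for any subset of the groups, and over any such range. We consider parameters
\[
\theta(f):=\sum_x\omega(x)^\top f(x),
\]
where $\omega:\X\to\R^{K+1}$ is known and has finite support. The choice $\theta(f)=f_j(\bar x)$ determines $\tau^{\mathtt{fzy}}_{c_j}(\bar x)$. Other choices give differences in effects across scores or groups.

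A \emph{grid} is a set $x_1<\dots<x_N$ in $\X$ that contains the cutoffs, the support of $\omega$, and the endpoints in $\X$ of the intervals $I$. Let $Z_l$ be the polytope of values of $f(x_l)$ allowed by \eqref{eq:manski} and \eqref{eq:level}. Let $P_l$ be the polyhedron of values of $f(x_{l+1})-f(x_l)$ allowed by \eqref{eq:incr}. The \emph{grid system} is
\begin{equation}\label{eq:grid}
z_l\in Z_l\quad(1\le l\le N),\qquad z_{l+1}-z_l\in P_l\quad(1\le l<N).
\end{equation}
Writing $h_S(a):=\sup_{z\in S}a^\top z$, define
\begin{equation}\label{eq:T}
\mathcal T(\omega):=\inf_{\text{grids}}\ \inf_{q}\ \Big\{\sum_{l=1}^N h_{Z_l}\big(\omega(x_l)+q_l-q_{l-1}\big)+\sum_{l=1}^{N-1}h_{P_l}(q_l)\Big\},
\end{equation}
where $q_1,\dots,q_{N-1}\in\R^{K+1}$ and $q_0=q_N=0$.

\begin{theorem}\label{thm:fuzzy}
Let Assumption \ref{a:fuzzy} hold, and let the untreated means satisfy a given finite list of restrictions \eqref{eq:level}--\eqref{eq:incr}.
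\begin{description}
\item[(i)] The sharp identified set of $\theta$ is $\Theta:=[-\mathcal T(-\omega),\ \mathcal T(\omega)]$. In particular, taking $\theta(f)=f_j(\bar x)$ with $p_j(\bar x)>0$, the sharp identified set of $\tau^{\mathtt{fzy}}_{c_j}(\bar x)$ is
\[
\left[\frac{\mu_{c_j}(\bar x)-\mathcal T(\omega)}{p_j(\bar x)},\quad \frac{\mu_{c_j}(\bar x)+\mathcal T(-\omega)}{p_j(\bar x)}\right].
\]
\item[(ii)] If there are two cutoffs and $\theta(f)=a^\top f(\bar x)$ with $a\in\Q$, then each $q_l$ in \eqref{eq:T} can be restricted to the seven vectors $0$, $\pm(1,0)$, $\pm(0,1)$, and $\pm(1,-1)$.
\end{description}
\end{theorem}

Part (ii) says that, with two cutoffs, the sharp bound is found by following one contrast at a time along the running variable. For example, following the bias from $\bar x<c_1$ to a point $t>c_1$ under one-sided noncompliance gives
\[
\mu_{0,c_0}(\bar x)\ge\mu_{c_1}(\bar x)-\{\nu_1(t)+p_1(t)M_2\}+\{\nu_0(t)+p_0(t)M_1\}-B_{01}(t-\bar x).
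\]
Thus the bounds use individuals who decline treatment above the \emph{higher} cutoff. Rescaling the bounds for perfect compliance discards this information.

The delicate step in part (i) is continuity. Monotonicity and smooth bias provide no modulus of continuity, so limits of grid solutions can jump. Lemma \ref{lem:cont} shows that all jumps can be removed without violating any restriction or changing $\theta$. Consequently, both endpoints are attained.

\begin{remark}[Curvature Bounds]
Suppose that we also require $(a^\top f)'$ to be $H$-Lipschitz on a closed interval $I$, as in Section 3.3 of OO. Equivalently, all second divided differences of $a^\top f$ on $I$ lie in $[-H/2,H/2]$. Add these linear inequalities to \eqref{eq:grid}. The sharp set is then still the intersection, over grids, of the ranges of $\theta$. Indeed, for the limit function in the proof of part (i), $a^\top f$ is continuous on $I$. It can therefore be held fixed by two further level restrictions when Lemma \ref{lem:cont} is applied.
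\end{remark}

\section{Implementation}\label{sec:impl}

Plugging an estimated regression function into $V_j$ is unreliable, because a uniformly small error can have large variation. Linear programming with widened level bounds avoids this problem.

Consider the setting of Theorem \ref{thm:fuzzy}, which includes perfect compliance, and let $\X$ be compact. At sample size $n$, take a grid that contains the endpoints of $\X$. At each grid point, replace the intervals \eqref{eq:manski} with estimated subintervals of $[M_1,M_2]$, obtained for example from simultaneous confidence bands. Let $\varepsilon_n$ be the largest error in their endpoints. Let $\widehat\Theta_n$ be the range of $\theta$ over the resulting system \eqref{eq:grid}, which is found by solving two linear programs.

\begin{prop}\label{prop:ci}
Whenever all the estimated intervals contain the true ones, $\Theta\subseteq\widehat\Theta_n$. If the mesh of the grid tends to zero and $\varepsilon_n\to0$ in probability, then for every $\eta>0$, with probability tending to one, every point of $\widehat\Theta_n$ is within $\eta$ of $\Theta$.
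\end{prop}

Bands with simultaneous coverage $1-\alpha$ thus give an interval that covers the whole sharp set with probability at least $1-\alpha$ and has vanishing excess length. No derivative is estimated, and no condition links the mesh to $\varepsilon_n$. The bands themselves require the usual regularity conditions, and we make no claim about optimal rates.

\section{Conclusion}\label{sec:concl}

We characterized the joint identifying content of monotonicity and smoothness in RD designs with any finite number of cutoffs and, for bounded outcomes, any pattern of compliance. Comparing the target with one group at a time can lose most of this content, because groups that are already treated transmit restrictions from those that are not. Optimal rates for estimating the sharp bounds remain to be determined.

\appendix
\section{Proofs}\label{sec:proofs}

We use two standard results in the following forms.
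\begin{itemize}
\item \emph{Selection} \citep{Michael}. A lower hemicontinuous correspondence from a compact interval to the nonempty closed convex subsets of $\R$ has a continuous selection.
\item \emph{Lagrange duality} \citep[Section 8.6]{Luenberger}. Consider maximizing a concave function over a convex subset of a vector space, subject to finitely many convex inequalities. If some point satisfies all the inequalities strictly and the value is finite, then the value equals the supremum of the Lagrangian for some nonnegative multipliers.
\end{itemize}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:cont}
Let $f$ map an interval into $\R^n$. Suppose that it satisfies finitely many increment restrictions \eqref{eq:incr} and finitely many level restrictions
\[
a^\top f(x)\le\gamma(x)\quad\text{for all }x.
\]
Here the vectors $a\in\R^n$ are arbitrary, and each $\gamma$ is lower semicontinuous with values in $(-\infty,\infty]$. Then, for any finite set $F$, some continuous function satisfies the same restrictions and equals $f$ on $F$.
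\end{lemma}

A level restriction with a continuous bound on a closed interval has this form, with $\gamma=\infty$ elsewhere. So do the bounds \eqref{eq:manski}, given our convention at the cutoffs. The lemma therefore applies to all the restrictions in Sections \ref{sec:ident} and \ref{sec:fuzzy}.

\begin{proof}
Cut the domain into a locally finite family of compact intervals whose endpoints include $F$ and the endpoints of the intervals $I$. It suffices to treat one piece while keeping the values at its endpoints. Fixing these values amounts to adding level restrictions, with $\gamma$ finite only at the endpoints. We therefore need only show that a solvable system on a compact interval, with increment restrictions imposed on the whole interval, has a continuous solution. We use induction on $n$, the case $n=0$ being trivial.

\emph{Case 1: the vectors $a$ in the increment restrictions span $\R^n$.} Each $a^\top f(x)-\beta x$ is nonincreasing, so $f$ has bounded variation. Its one-sided jumps are thus countable and have summable norms.

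Consider a left jump $v=f(z)-f(z-)\ne0$. It satisfies $a^\top v\le0$ for every increment restriction. For $x<z$, put
\[
\rho(x):=1\wedge\min\frac{\gamma(x)-a^\top f(x)}{a^\top v}\in[0,1],
\]
where the minimum is over the level restrictions with $a^\top v>0$. Lower semicontinuity gives
\[
\liminf_{x\uparrow z}\{\gamma(x)-a^\top f(x)\}\ge\gamma(z)-a^\top f(z-)\ge a^\top v,
\]
so $\rho(z-)=1$. Let $\rho_*(x):=\inf_{[x,z)}\rho$, extended by zero to the left of the domain, and set
\[
\psi(x):=\frac1{z-x}\int_{2x-z}^{x}\rho_*(y)\,dy=\int_1^2\rho_*\big(z-w(z-x)\big)\,dw .
\]
The first expression shows that $\psi$ is continuous. The second shows that it is nondecreasing, with $0\le\psi\le\rho$ and $\psi(z-)=1$.

Replace $f(x)$ with $f(x)+\psi(x)v$ for $x<z$. The level restrictions hold because $0\le\psi\le\rho$. The increment restrictions hold to the left of $z$ because $\psi$ is nondecreasing and $a^\top v\le0$. They extend to $z$ by left-continuity of the new function, and across $z$ by addition. This step removes the jump, leaves all other jumps unchanged, and moves $f$ by at most $\|v\|$. A right jump is removed in the same way after reversing the $x$-axis.

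Remove the jumps one after another. By summability, the resulting functions converge uniformly. The limit satisfies all restrictions. It has no jumps, because one-sided limits commute with uniform convergence.

\emph{Case 2: those vectors do not span $\R^n$.} After a linear change of coordinates, no increment restriction involves the last coordinate. Write $\tilde f$ for the other coordinates. The level restrictions involving the last coordinate give it lower bounds $a_1^\top\tilde f(x)-\gamma_1(x)$ and upper bounds $\gamma_2(x)-a_2^\top\tilde f(x)$. Replace them with
\[
(a_1+a_2)^\top\tilde f(x)\le\gamma_1(x)+\gamma_2(x)
\]
for all such pairs. The reduced system has the same form and is solved by $\tilde f$, so it has a continuous solution by induction.

For this solution, let $\underline y(x)$ and $\overline y(x)$ be the largest lower bound and the smallest upper bound on the last coordinate. They are upper and lower semicontinuous, respectively, and $[\underline y(x),\overline y(x)]\cap\R$ is nonempty. This set meets an open interval $(y_1,y_2)$ exactly when $\underline y(x)<y_2$ and $\overline y(x)>y_1$, which is an open condition on $x$. The selection theorem supplies a continuous last coordinate.
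\end{proof}

\begin{lemma}\label{lem:lowest}
Under the restrictions of Theorem \ref{thm:aligned}, let $f$ be admissible. Then each $f_j-\phi_j$ is nondecreasing on $\X_0$ and zero on $[c_0,c_j]$, and $\phi$ is admissible.
\end{lemma}

\begin{proof}
For $c_j\le s<x<t$ we have $g_j(s,t)\le g_j(s,x)+g_j(x,t)$, since $c_i\ge t$ implies $c_i\ge x$. Refining a partition therefore cannot lower its sum, and $V_j$ is additive over adjacent intervals. Admissibility gives $g_j(s,t)\le f_j(t)-f_j(s)$, and hence
\begin{equation}\label{eq:sandwich}
0\le g_j(s,t)\le V_j(s,t)=\phi_j(t)-\phi_j(s)\le f_j(t)-f_j(s).
\end{equation}
This proves the first claim. It also shows that $\phi$ is continuous and satisfies RV monotonicity and the slope bound. For $x>c_j$ we have $M_1\le m_j(c_j)\le\phi_j(x)\le f_j(x)\le U(x)$, which gives the support and group restrictions.

It remains to show that $\phi_j-\phi_k$ is $d_{jk}$-Lipschitz when $d_{jk}<\infty$. It suffices to consider $s<t$ with no cutoff strictly between them. If both groups are untreated on $(s,t)$, then $\phi_j-\phi_k=f_j-f_k$ there. If only $j$ is treated, then \eqref{eq:sandwich} places $\phi_j(t)-\phi_j(s)$ within $d_{jk}(t-s)$ of $m_k(t)-m_k(s)$. If both are treated, the triangle inequality for $d$ shows that $g_j$ and $g_k$ differ on each subinterval by at most $d_{jk}$ times its length. Hence $|V_j(s,t)-V_k(s,t)|\le d_{jk}(t-s)$.
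\end{proof}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem \ref{thm:aligned}(i)]
We must show that $f_0(\bar x)-\phi_0(\bar x)$ ranges over the finite points of $[0,W(\bar x)]$ as $f$ ranges over the admissible functions.

\emph{Validity.} Let $f$ be admissible and put $\xi_j:=f_j-\phi_j$. By Lemma \ref{lem:lowest}, $\xi_j$ is continuous and nondecreasing, with $\xi_j(c_0)=0$. Also, $\xi_j\le r_j$ on $\X_j$. Assumption \ref{a:smooth} gives the following inequalities between Stieltjes measures:
\begin{equation}\label{eq:measures}
d\xi_0\le d\xi_j+\sigma_j\,dx\quad(j\in\J),\qquad d\xi_0\le\sigma_*\,dx\quad\text{if }\kappa<\infty .
\end{equation}

Fix $\lambda$ with $\Phi(\lambda)<\infty$. At each $x$, go through the groups with $\sigma_j(x)<\sigma_*(x)$ in increasing order of $\sigma_j(x)$, breaking ties by index. Give each the largest weight $\pi_j(x)\le\Lambda_j(x)$ that keeps the total at most one. Give the other groups weight zero, and put $\pi_*:=1-\sum_j\pi_j$. These weights are Borel functions, and for $0<y<\sigma_*(x)$,
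\[
\Big[1-\sum_{j:\,\sigma_j(x)<y}\Lambda_j(x)\Big]_+=\pi_*(x)+\sum_{j:\,\sigma_j(x)\ge y}\pi_j(x).
\]
The inner integral in \eqref{eq:Phi} therefore equals $\pi_*\sigma_*+\sum_j\pi_j\sigma_j$.

If $\kappa=\infty$, then $\pi_*=[1-\sum_j\Lambda_j]_+$ is a step function. Since $\Phi(\lambda)<\infty$, it vanishes at all but finitely many points of $[c_0,\bar x]$, so $\int_{c_0}^{\bar x}\pi_*\,d\xi_0=0$. For any $\kappa$, it now follows from \eqref{eq:measures} that
\[
\xi_0(\bar x)=\int_{c_0}^{\bar x}\Big(\pi_*+\sum_j\pi_j\Big)d\xi_0
\le\sum_j\int_{c_0}^{\bar x}\Lambda_j\,d\xi_j+\int_{c_0}^{\bar x}\Big(\pi_*\sigma_*+\sum_j\pi_j\sigma_j\Big)dx .
\]
Since $\int_{c_0}^{\bar x}\Lambda_j\,d\xi_j\le\int\xi_j\,d\lambda_j\le\int r_j\,d\lambda_j$, we obtain $0\le\xi_0(\bar x)\le\Phi(\lambda)$.

\emph{Sharpness.} Fix a finite $w\in[0,W(\bar x)]$. Let $\mathcal U$ be the convex set of bounded Borel functions $u$ on $\X_0$ that satisfy $0\le u\le\sigma_*$ and vanish beyond $\bar x$. For $u\in\mathcal U$, define $f^u:=\phi+\xi^u$, where
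\[
\xi_j^u(x):=\int_{c_0}^x[u(z)-\sigma_j(z)]_+\,dz\quad(j\in\J),\qquad \xi_j^u:=0\quad(j\notin\J).
\]
Then $f^u$ satisfies RV monotonicity and the slope bound. For $j\in\J$, the function $f_j^u-\phi_0$ is Lipschitz, with derivative
\[
(\phi_j-\phi_0)'\vee(u-b_j).
\]
For $j,k\in\J$, the first terms differ by at most $d_{jk}$ by Lemma \ref{lem:lowest}, and the second terms do so by the triangle inequality. Hence $f^u_j-f^u_k$ is $d_{jk}$-Lipschitz. Pairs outside $\J$ are unchanged, and pairs with exactly one member in $\J$ are unrestricted. Thus $f^u$ satisfies Assumption \ref{a:smooth}.

Take $\varepsilon>0$ and a finite set $F$ of pairs $(j,t)$ with $j\in\J$, $t\in\X_j$, and $r_j(t)<\infty$. Consider
\[
v:=\sup\Big\{\int u:\ u\in\mathcal U,\ \xi_j^u(t)\le r_j(t)+\varepsilon\ \text{ for all }(j,t)\in F\Big\}.
\]
We claim that $v\ge W(\bar x)$, and may assume that $v<\infty$. The constraints are convex and hold strictly at $u=0$. By Lagrange duality, there are measures $\lambda_j$, with atoms given by $F$, such that
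\[
v=\sum_j\int(r_j+\varepsilon)\,d\lambda_j+\sup_{u\in\mathcal U}\int_{c_0}^{\bar x}\Big\{u-\sum_j\Lambda_j[u-\sigma_j]_+\Big\}dx .
\]
At each $x$, the term in braces equals $\int_0^{u}(1-\sum_{j:\sigma_j<y}\Lambda_j)\,dy$. Take
\[
u=R\wedge\sigma_*\wedge\inf\Big\{y>0:\sum_{j:\,\sigma_j<y}\Lambda_j\ge1\Big\}
\]
on $[c_0,\bar x]$, and let $R\to\infty$. Monotone convergence gives $v\ge\Phi(\lambda)\ge W(\bar x)$, as claimed.

Scaling $u$ down preserves the constraints. For each $(F,\varepsilon)$ there is thus a feasible $u$ with $w-\varepsilon\le\int u\le w$, and then $0\le\xi_j^u\le w$ for all $j$. By Tychonoff's theorem, this net of functions $f^u$ has a pointwise cluster point $f$ as $F$ increases and $\varepsilon\downarrow0$.

The function $f$ satisfies Assumptions \ref{a:rv} and \ref{a:smooth}, and $f_0(\bar x)=\phi_0(\bar x)+w$. Each $f_j-\phi_j$ is nonnegative, nondecreasing, and at most $r_j$ on $\X_j$. Since $r_j(c_j)=0$, we have $f_j=m_j$ on $[c_0,c_j]$, and $M_1\le f_j\le U$ beyond $c_j$. So $f$ meets every requirement of admissibility except possibly continuity. Lemma \ref{lem:cont} gives an admissible function with the same value at $\bar x$.
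\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:aligned}(ii)]
Assume \eqref{eq:cond} and fix $\lambda$ with $\Phi(\lambda)<\infty$. We construct a random $\mathbf t$ with $\E\Psi(\mathbf t)\le\Phi(\lambda)$, which implies $W^\circ\le W$. All group indices in this proof belong to $\J$.

\emph{Step 1: comparing two groups.} For $j<k$, the following hold on $\X_k$:
\begin{itemize}
\item[(a)] if $b_j\le b_k$, then $\sigma_j\le\sigma_k$ almost everywhere;
\item[(b)] if $b_j>b_k$, then $\sigma_k\le\sigma_j$ almost everywhere, and $\phi_k-\phi_j$ is nondecreasing.
\end{itemize}
Indeed, for $c_k\le s<t$, only groups $i>k$ in $\J$ contribute to $g_j(s,t)$ and $g_k(s,t)$. In case (a), condition \eqref{eq:cond} gives $g_j\le g_k+(b_k-b_j)(t-s)$. In case (b), it gives $g_j\le g_k\le g_j+(b_j-b_k)(t-s)$. These inequalities pass to $V_j$ and $V_k$. The claims follow because $\sigma_k-\sigma_j=b_k-b_j+(\phi_k-\phi_j)'$.

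\emph{Step 2: moving weight to later groups.} For each $j$, let $n(j)$ be the first $k>j$ with $b_k<b_j$, if there is one. Suppose that $k=n(j)$ and that $\lambda_j$ has an atom at $t>c_k$. Move this atom to $c_k$, and add an atom of the same mass to $\lambda_k$ at $t$. Since the groups share the ceiling $U$, and $U(c_k)\le m_k(c_k)=\phi_k(c_k)$, part (b) gives
\[
r_j(c_k)\le\phi_k(c_k)-\phi_j(c_k)\le\phi_k(t)-\phi_j(t)=r_j(t)-r_k(t).
\]
So the first term of $\Phi$ does not increase. Neither does the second. For $x<c_k$, no $\Lambda_i(x)$ decreases. For $c_k<x<t$, weight passes from $j$ to $k$, and $\sigma_k\le\sigma_j$ there. By treating the groups in increasing order of $j$, we may therefore assume that
\begin{equation}\label{eq:cut}
\Lambda_j(x)=0\quad\text{for }x\ge c_{n(j)},\text{ whenever }n(j)\text{ exists}.
\end{equation}

\emph{Step 3: drawing $\mathbf t$.} Define
\[
A_k:=\{j\le k:\ b_j\le b_i\text{ for all }i\text{ with }j<i\le k\}.
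\]
Then $A_0=\{0\}$. For $k>0$, we have $A_k=A_{k'}\cup\{k\}$, where $k'$ is the last index before $k$ with $b_{k'}\le b_k$; it exists because $b_0=0$. We construct finitely valued random variables $t_k\in\X_k$, in increasing order of $k$, such that $T_k:=\max_{j\in A_k}t_j$ satisfies
\begin{equation}\label{eq:round}
\E\, r_k(t_k)\le\int r_k\,d\lambda_k,\qquad \Pr(T_k>x)\ge1\wedge\sum_{j\in A_k}\Lambda_j(x)\quad\text{for all }x .
\end{equation}

Let $T:=T_{k'}$, or $T:=c_0$ if $k=0$, and let $\rho$ be the law of $T$. Take the rightmost unit of mass of $\rho+\lambda_k$ and write it as $\rho'+\lambda'$, with $0\le\rho'\le\rho$ and $0\le\lambda'\le\lambda_k$. Given the earlier draws, proceed as follows. With probability $\rho'(\{T\})/\rho(\{T\})$, set $t_k:=c_k$ and $Z:=T$. Otherwise, draw $t_k$ independently from the normalized measure $\lambda'$ and set $Z:=t_k$.

The second event has probability equal to the mass of $\lambda'$. Since $r_k\ge0$ and $r_k(c_k)=0$, the first inequality in \eqref{eq:round} holds. Moreover, $Z$ has law $\rho'+\lambda'$ and $T_k=T\vee t_k\ge Z$. Hence $\Pr(T_k>x)\ge1\wedge\{\Pr(T>x)+\Lambda_k(x)\}$, and the second inequality follows by induction.

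\emph{Step 4: comparing the integrals.} Fix $y>0$ and a point $x\in(c_0,\bar x)$ that is not a cutoff and lies outside the null sets of Step 1. Let $S:=\{j:\sigma_j(x)<y\}$, which contains $0$. We claim that
\begin{equation}\label{eq:cover}
\Pr(t_j\le x\text{ for all }j\in S)\le\Big[1-\sum_{j\in S}\Lambda_j(x)\Big]_+ .
\end{equation}
If some $j\in S$ has $c_j>x$, the left side is zero. Otherwise, let $l$ be the last index with $c_l<x$, and put $k:=\max(S\cap A_l)$. By \eqref{eq:cut}, $\Lambda_j(x)=0$ for $j\in S\setminus A_l$. By definition $S\cap A_l\subseteq A_k$, and by (a), $A_k\subseteq S$. Thus $\sum_{j\in S}\Lambda_j(x)=\sum_{j\in A_k}\Lambda_j(x)$, and the left side of \eqref{eq:cover} is at most $\Pr(T_k\le x)$. The claim now follows from \eqref{eq:round}.

The integrand in \eqref{eq:Psi} equals $\int_0^{\sigma_*(x)}\mathbf 1\{t_j\le x\text{ for all }j\in S\}\,dy$. Integrating \eqref{eq:cover} and adding the first inequalities in \eqref{eq:round} gives $\E\Psi(\mathbf t)\le\Phi(\lambda)$.
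\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opposite}]
\emph{Validity.} Every admissible $f$ satisfies $f_0(t)-f_0(s)\ge G(s,t)$, and hence $f_0(t)-f_0(s)\ge\Gamma(s,t)$. Taking $(s,t)=(c_0,\bar x)$ and $(\bar x,c_0)$ gives the bounds. It also follows that $\Gamma<\infty$. Since $G(s,t)\ge0$ for $s\le t$, we have $\Gamma(s,s)=0$ and $\Gamma(c_0,x)\ge0$.

\emph{Sharpness.} Write $m:=m_0(c_0)$ and fix a finite $w$ with $m+\Gamma(c_0,\bar x)\le w\le m-\Gamma(\bar x,c_0)$. Define
\[
f_0(x):=\{m+\Gamma(c_0,x)\}\vee\{w+\Gamma(\bar x,x)\}.
\]
This function is finite, with $f_0(c_0)=m$ and $f_0(\bar x)=w$. Because $\Gamma(z,t)\ge\Gamma(z,s)+G(s,t)$, we have
\begin{equation}\label{eq:G}
f_0(t)-f_0(s)\ge G(s,t)\quad\text{for all }s,t\in\X_0 .
\end{equation}
The first term in $G$ shows that $f_0$ is nondecreasing and $\kappa$-Lipschitz. The term $j=0$, with $s$ or $t$ equal to $c_0$, gives $L_0\le f_0\le U_0$. The other terms show that $m_j-f_0$ is $b_j$-Lipschitz on $[c_0,c_j]$.

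For $j\ge1$, set $f_j:=m_j$ on $[c_0,c_j]$ and
\[
f_j(x):=f_0(x)-\big[f_0(c_j)-m_j(c_j)-b_j(x-c_j)\big]_+\quad\text{for }x>c_j .
\]
Since $f_0(c_j)\ge L_0(c_j)\ge m_j(c_j)$, the function $f_j$ is nondecreasing on $\X_j$, and $f_j-f_0$ is $b_j$-Lipschitz on $\X_0$. For $x>c_j$, we have $f_j(x)\le f_0(x)\le M_2$. If the positive part is zero, then $f_j(x)=f_0(x)\ge L_0(x)=L_j(x)$. If it is not, then \eqref{eq:G} with $(s,t)=(c_j,x)$ gives $f_j(x)\ge L_j(x)$. Thus $f$ satisfies all the restrictions, and Lemma \ref{lem:cont} makes it continuous without changing $f_0(\bar x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fuzzy}]
\emph{Part (i).} The true means satisfy \eqref{eq:manski} almost everywhere, and hence everywhere by Assumption \ref{a:fuzzy}. Conversely, let $f$ be continuous and satisfy \eqref{eq:manski}--\eqref{eq:incr}. Assign
\[
Y(0):=\{f_j(X)-\nu_j(X)\}/p_j(X)\in[M_1,M_2]
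\]
to the treated units of group $j$. This leaves the observables unchanged and yields $\mu_{0,c_j}=f_j$. The identified set is therefore the range of $\theta$ over the continuous solutions. By Lemma \ref{lem:cont}, it is also the range over all solutions.

For each grid, consider the functions from $\X$ to $[M_1,M_2]^{K+1}$ whose values on the grid solve \eqref{eq:grid}. These sets are compact in the product topology and shrink as the grid is refined. Their intersection is the set of all solutions. By the finite intersection property, a value of $\theta$ attained on every grid is attained by a solution. Hence the identified set is the intersection of the compact intervals obtained on the grids.

On a fixed grid, introduce variables $v_l\in P_l$ and attach a multiplier $q_l$ to the equation $v_l=z_{l+1}-z_l$. The Lagrangian for maximizing $\theta$ is
\[
\sum_{l=1}^N\{\omega(x_l)+q_l-q_{l-1}\}^\top z_l+\sum_{l=1}^{N-1}q_l^\top v_l .
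\]
The program is feasible and bounded, so linear programming duality shows that its value is the inner infimum in \eqref{eq:T}. The same argument for $-\omega$ gives the lower endpoint.

\emph{Part (ii).} Call a nonempty subset of $\R^2$ a \emph{$\Q$-set} if it is an intersection of closed half-planes with normals in $\Q$, allowing $\R^2$ itself. Each $Z_l$ and $\pm P_l$ is a $\Q$-set. We need two facts.

First, the sum of two $\Q$-sets $A$ and $A'$ is a $\Q$-set. If $z\notin A+A'$, the inequalities defining $A$ and $z-A'$ are jointly infeasible. By Farkas' lemma, a minimal infeasible subsystem has either two opposite normals or three normals that sum to zero, because these are the only minimal positive dependences in $\Q\setminus\{0\}$. The subsystem uses both sets. In the second case, adding the two inequalities from the same set reduces it to the first. Hence $a^\top z>h_A(a)+h_{A'}(a)$ for some $a\in\Q$, which proves the fact.

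Second, if finitely many $\Q$-sets $A_i$ have a common point and $a\in\Q$, then
\begin{equation}\label{eq:split}
h_{\cap_iA_i}(a)=\sum_ih_{A_i}(a_i)\quad\text{for some }a_i\in\Q\text{ with }\sum_ia_i=a .
\end{equation}
The left side is at most the right side for any decomposition, so we may assume that it is finite and that $a\ne0$. A basic optimal dual solution writes $a$ as a positive combination of at most two linearly independent normals. Within $\Q$, such a combination is either $a$ itself or a sum $a'+a''$. Assign each normal to the set it came from, merging the two if they came from the same set. This gives \eqref{eq:split}.

Now fix a grid with $\bar x=x_k$. Define
\begin{align*}
R_1&:=\R^2, & R_{l+1}&:=(R_l\cap Z_l)+P_l,\\
R'_N&:=\R^2, & R'_l&:=(R'_{l+1}\cap Z_{l+1})-P_l .
\end{align*}
All of these are $\Q$-sets, and the values of $z_k$ allowed by \eqref{eq:grid} form $R_k\cap Z_k\cap R'_k$. By \eqref{eq:split}, the maximum of $a^\top z_k$ equals
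\[
h_{R_k}(q_{k-1})+h_{Z_k}(a+q_k-q_{k-1})+h_{R'_k}(-q_k)
\]
for some $q_{k-1},q_k\in\Q$. Support functions add over sums of sets. Repeated use of \eqref{eq:split} therefore produces vectors in $\Q$ with
\begin{align*}
h_{R_{l+1}}(q_l)&=h_{P_l}(q_l)+h_{Z_l}(q_l-q_{l-1})+h_{R_l}(q_{l-1}) &&(l<k),\\
h_{R'_l}(-q_l)&=h_{P_l}(q_l)+h_{Z_{l+1}}(q_{l+1}-q_l)+h_{R'_{l+1}}(-q_{l+1}) &&(l\ge k).
\end{align*}
The maximum is finite and $R_1=R_N'=\R^2$, so $q_0=q_N=0$. Summing shows that these vectors attain the inner infimum in \eqref{eq:T}.
\end{proof}

\subsection{Proofs of Propositions}

\begin{proof}[Proof of Proposition \ref{prop:weights}]
Impose no slope or support bounds. Take $c_0<\dots<c_n=0$, $c_{n+e}=2N+e$ for $1\le e\le N$, and $\bar x=N$. Set $B_{j,n+e}=2$ if $j\in S_e$, and give all other pairs the constant 1. Then $d_{jk}=B_{jk}$ for $j\ne k$.

Let $m_0:=-2N-1$ and $m_j:=-1-\#\{e:j\notin S_e\}$ for $1\le j\le n$. Label the elements so that these constants are nondecreasing in $j$. Let $m_{n+e}$ be continuous with $m_{n+e}(0)=0$. Give it slope $-1$ below $0$, slope $2$ on $(e-1,e)$, slope $1$ on the rest of $(0,N)$, slope $-1$ on $(N,2N+1)$, and slope $0$ afterward. Then $m_{n+e}\ge0$, with equality from $2N+1$ onward.

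By \eqref{eq:phi}, the functions $\phi_0,\dots,\phi_n$ are flat outside $(0,N)$. On $(e-1,e)$, we have $\phi_0'=1$ and $\phi_j'=\mathbf 1\{j\notin S_e\}$ for $1\le j\le n$. Thus $\phi_0(N)=-N-1$ and $\phi_j(N)=-1$. Also, $\phi_{n+e}=0$ beyond $2N+1$. Comparing levels and slopes shows that $\phi$ is admissible, so the design satisfies the assumptions.

Unit masses $\lambda_{n+e}$ at $c_{n+e}$ cost nothing, so we may include them. They make the inner integral in \eqref{eq:Phi} vanish for $x<0$, where $\sigma_{n+e}=0$. On $(e-1,e)$, the smallest slack among groups $n+1,\dots,n+N$ is 1, while $\sigma_j=\mathbf 1\{j\notin S_e\}$ for $1\le j\le n$.

For $j\le n$, mass at points $t\le0$ is thus useless. Mass at points $t>0$ is best placed at $2N+1>\bar x$, where $r_j$ attains its minimum over $t>0$. That minimum is $N+1$ for $j=0$ and $1$ otherwise. With $w_j$ denoting the mass at this point,
\[
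\Phi=(N+1)w_0+\sum_{j=1}^nw_j+\sum_{e=1}^N\Big[1-w_0-\sum_{j\in S_e}w_j\Big]_+ .
\]
Minimizing $\Psi$ amounts to minimizing the same expression over $w_j\in\{0,1\}$. In both problems $w_0=0$ is optimal, and a shortfall in the $e$th term can be added to one $w_j$ with $j\in S_e$ at no extra cost. This gives the stated programs.

Finally, let the $S_e$ be all the $k$-element subsets of $\{1,\dots,2k\}$. The fractional minimum is 2: it is attained at $w_j=1/k$, and two of the sets are disjoint. The integer minimum is $k+1$, because at most $k-1$ elements can be left out.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ci}]
The first claim holds because widening the intervals relaxes \eqref{eq:grid}.

For the second, fix $\eta>0$. It suffices to find $\delta>0$ such that the conclusion holds whenever the mesh and the endpoint errors are at most $\delta$. Suppose that there is none. Then there is a sequence of perturbed grid systems, with mesh and errors tending to zero, that have solutions whose values of $\theta$ are farther than $\eta$ from $\Theta$.

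Extend each solution to $\X$ by giving $x$ the value at the last grid point not exceeding $x$. This rounding map is nondecreasing and converges uniformly to the identity. It fixes the cutoffs and the support of $\omega$, and it maps each interval $I$ into itself. Let $f$ be a pointwise cluster point of the extensions. Then $f$ satisfies \eqref{eq:level} and \eqref{eq:incr}. It also satisfies \eqref{eq:manski}, since those bounds are continuous away from the cutoffs. By the proof of Theorem \ref{thm:fuzzy}(i), $\theta(f)\in\Theta$. But $\theta(f)$ is at distance at least $\eta$ from $\Theta$, a contradiction.
\end{proof}

\end{document}
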